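# Learning the Optimal Policy for Queues With Linear Reward & Workload Fairness: Logarithmic Regret Up to a Starvation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—In queueing linear bandits with fairness (QLBF), introduced by Wang, Xie and Lui, a server divides its capacity among queues with unknown parameters and trades a linear reward against the variance of the queue lengths. The existing guarantee compares the learner with a one-step greedy action. In this paper, we determine the regret against the optimal dynamic policy, for finitely supported arrivals and fixed weights, without assuming that the system can be stabilized. The regret is governed by a starvation margin $\theta$, which in overload is the smallest service rate received by a queue when the backlog is shared fairly. We design an algorithm that does not know $\theta$ and has regret $O(\min\{T^2,\theta^{-4}\log T\})$ over $T$ slots. We prove a lower bound of $\Omega(\min\{T^2,\theta^{-4}\log(2+\theta^2T)\})$. Thus the regret is logarithmic uniformly through heavy traffic, critical load and a range of overload, where the optimal cost is itself of order $T^3$. Beyond the threshold $\theta=0$, quadratic regret is unavoidable. We also show that every algorithm that learns the one-step greedy benchmark has linear regret against the optimal policy on some instance.**

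***Index Terms*—Certainty equivalence, fairness, overload, queueing problems, regret.**

## I. Introduction

Edge computing nodes, base stations and crowdsourcing platforms share one resource among several queues. They rarely know the traffic in advance, and they may not even know whether their capacity is sufficient. Fairness matters most when it is not. Consider the example in Table I, where $\mathcal B(\cdot)$ denotes a Bernoulli variable. The server has one divisible unit of capacity per slot and wants the two queues to be short and of similar length.

TABLE I
A Two-Queue Toy Example

| | Arrivals per slot | Arrival rate |
|---|---|---|
| Queue 1 | $2\cdot\mathcal B(\pi)$ | $2\pi$ |
| Queue 2 | $\mathcal B(1/2)$ | $1/2$ |

A one-step greedy server equalizes the expected lengths in the next slot. But queue 1 has bursts that the server cannot follow, so a better server keeps queue 1 shorter in advance. For $\pi=0.64$, our analysis shows that the right extra gap is two units. This gap depends on $\pi$, so it must be learned.

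Wang, Xie and Lui [1] formulated such problems as the QLBF model. The optimal policy solves a constrained dynamic program on an unbounded, continuous state space. They therefore used the one-step greedy action as a benchmark and gave an $O(\sqrt T\log T)$ bound against it. This leaves open how much a learner must lose against the optimal policy itself.

One might expect the answer to deteriorate as the load approaches one, which in Table I happens at $\pi=1/4$. We show that it does not. The transition occurs at $\pi=3/4$, where the load is two and keeping the queues equal leaves no service for queue 2. Our results are as follows.

- Our algorithm, QLBF-CE, has regret $O(\min\{T^2,\theta^{-4}\log T\})$, where $\theta$ measures the distance to starvation (Theorem 1). A single $O(\log T)$ bound covers all loads up to and beyond one (Corollary 2).
- The logarithm, the exponent four and the quadratic cap are all necessary (Theorem 3). Beyond the threshold, two fixed instances force regret $\Omega(T^2)$ (Theorem 4).
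- No algorithm has sublinear regret against both the greedy benchmark and the optimal policy (Theorem 5).

QLBF-CE uses neither the reward feedback nor the factor that trades reward against fairness. Its guarantee holds for all values of that factor at once, and for time-varying rewards. The choice of that factor and time-varying rewards were both raised as future directions in [1].

We assume finitely supported arrivals and fixed fairness weights, whereas [1] also allows continuous arrivals and varying weights. Our results are statistical: the algorithm solves $O(\log T)$ dynamic programs, and we do not claim that this is efficient for many queues.

Section II discusses related works, and Section III gives the model. Section IV designs the algorithm, and Section V states the regret bounds. Section VI contains all proofs, and Section VII concludes.

## II. Related Works

Much work on learning in queues compares the learner with an explicit rule. Examples are queueing bandits [2], learning the $c\mu$ rule [3] and contextual queueing bandits [4]. Freund et al. [5] characterized how a transient cost of learning grows as the traffic slackness vanishes. These works learn service rates. In QLBF the service is known, and the difficulty is that the optimal policy is implicit and depends on the arrival law.

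For the optimal policy on an unbounded state space, Adler and Subramanian [6] proved $\tilde O(\sqrt T)$ Bayesian regret. They assume that the optimal policy of each model is geometrically ergodic in every other model. Here the queue lengths need not be ergodic under any policy, and we prove the stability property that we need. Wan et al. [7] studied episodic problems with exogenous inputs. Mania et al. [8] showed that certainty equivalence has a loss quadratic in the model error for unconstrained linear quadratic control. Regret in one-dimensional Brownian control was studied in [9] and [10], and our lower bound instance reduces to a discrete analogue of the reflection problem in [10]. We know of no earlier logarithmic regret bound against the optimal policy for nonlinear queueing costs that is uniform across critical load.

The generalized $c\mu$ rule [11] and MaxWeight [12] are optimal to leading order in heavy traffic. For overload, Chan et al. [13] studied backlogs that grow in prescribed fair proportions, and Shah and Wischik [14] studied fluid growth directions. Our margin quantifies the feasibility of a fair direction in the sense of [13]. These results identify the leading order of the backlog or cost, while we seek an additive logarithmic error.

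Our proofs use several known ideas: drift bounds transverse to the workload direction [15], exponential drift bounds [16], concave powers of Lyapunov functions [17], Khasminskii's moment lemma, and summing variances along a Bellman recursion [18]. The lower bound uses the van Trees inequality [19], as is common in learning problems [20].

## III. Model and Problem Formulation

### A. Queueing Model

There are $K$ queues and a server of capacity $c>0$. Write $S(x)=\sum_kx_k$. In slot $t$ the server chooses $A_t$ with $0\le A_t\le L_{t-1}$ and $S(A_t)\le c$. It then observes the arrival vector $\Lambda_t$, and

$$L_t=L_{t-1}-A_t+\Lambda_t .$$

The initial state $L_0$ is fixed. The arrivals are i.i.d. with unknown law $D$ and mean $\lambda$, and may be correlated across queues.

Arrivals take values in a known finite set $\Xi\subset\mathbb R_+^K$ containing $0$. The law $D$ belongs to the class $\mathcal P$ of laws that give mass at least $p>0$ to each point of $\Xi$. Every queue receives some traffic, so $\lambda_k\ge\underline\lambda\triangleq p\min_i\max_{\omega\in\Xi}\omega_i>0$. We make no assumption on the load $S(\lambda)/c$.

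### B. Fairness and Utility Function

The fairness penalty is $q(x)=x^\top Qx$, where $Q$ is symmetric positive definite with nonpositive off-diagonal entries. The regularized variance of [1], with weights $w>0$ and regularization factor $\xi>0$, is the case

$$Q=(1/K+\xi)\operatorname{diag}(w)^2-ww^\top/K^2 .$$

Diagonal $Q$ gives the classical quadratic holding cost.

The reward in slot $t$ has mean $\mu_t^\top A_t$, for an unknown deterministic sequence $(\mu_t)$. In [1] this sequence is constant. For a factor $s>0$, the total utility is

$$\mathbb E\sum_{t=1}^T\big(\mu_t^\top A_t-s\,q(L_t)\big).$$

The least costly way to hold a given total backlog is in the proportions $v=Q^{-1}\mathbf 1/(\mathbf 1^\top Q^{-1}\mathbf 1)$. Since $Q^{-1}$ is entrywise nonnegative, $v>0$. Also $Qv=q(v)\mathbf 1$, so

$$q(x)=q(v)S(x)^2+q\big(x-S(x)v\big).\tag{1}$$

We define the *starvation margin* by

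$$\theta(D)\triangleq\min_k\bar a_k,\qquad \bar a\triangleq\lambda-(S(\lambda)-c)\,v .\tag{2}$$

In overload, $\bar a$ is the vector of service rates that makes the backlog grow in the proportions $v$.

### C. Online Learning Problem

The regret $\mathrm{Reg}_T$ is the largest utility of a nonanticipating policy that knows $D$ and $(\mu_t)$, minus the utility of the learner. Each policy generates its own queue lengths. We write $\mathrm{Reg}^0_T$ for the regret when $\mu_t\equiv0$ and $s=1$.

The *one-step regret* $\mathrm{Reg}^{\rm step}_T$ of [1] instead sums, in expectation, the gaps between the best immediate utility and the learner's immediate utility at the learner's own states.

Throughout, $C$ and $\kappa$ denote large and small positive constants that may change between occurrences. They depend only on $(K,c,Q,\Xi,p,L_0)$. Constants with subscripts are fixed.

## IV. Algorithm Design

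### A. The Main Idea of QLBF-CE

Three facts guide the design. First, served work equals arrived work minus backlog, so the rewards need not be learned. Define

$$G^2\triangleq\mu_T^\top Q^{-1}\mu_T+\sum_{t<T}(\mu_{t+1}-\mu_t)^\top Q^{-1}(\mu_{t+1}-\mu_t).$$

*Lemma 1:* A policy that ignores the rewards satisfies $\mathrm{Reg}_T\le2s\,\mathrm{Reg}_T^0+G^2/(2s)$.

Second, idling can reduce the variance at light load, but it is nearly useless at high load. Call an action *non-idling* if $S(A_t)=\min\{c,S(L_{t-1})\}$. Let $J_n(x)$ be the minimum of $\mathbb E\sum_{j=0}^{n-1}q(x_j)$ over all policies started at $x_0=x$. Let $J_n^\circ(x)$ be the minimum over non-idling policies.

*Lemma 2:* There is a constant $\varepsilon_0>0$ with the following property. If $D\in\mathcal P$, $\theta(D)\ge0$ and $S(\lambda)\ge c-2\varepsilon_0$, then $J^\circ_n(x)\le J_n(x)+C$ for all $n$ and $x$.

Third, there is a safe default. The *balancing rule* chooses the non-idling action that minimizes $q(L_{t-1}-A_t)$. It uses no estimates.

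*Lemma 3:* The balancing rule has $\mathrm{Reg}^0_T\le CT^2$ for every $D\in\mathcal P$.

### B. The Algorithm

QLBF-CE balances until the data certify a positive margin. It then uses certainty equivalence (CE), following the policy that would be optimal if the empirical law were true.

Let $t_0=\lceil C_*\log T\rceil$ for a sufficiently large constant $C_*$, and let $t_i=2^it_0$. Let $\hat D_i$ be the empirical law of the first $t_i$ arrivals, with mean $\hat\lambda_i$.

**Algorithm 1:** The QLBF-CE Algorithm.

1. Use the balancing rule until the end of slot $t_I$, where $I$ is the first $i\ge0$ with $\theta(\hat D_i)\ge2^{-i/2}$.
2. Select the *non-idling mode* if $S(\hat\lambda_I)\ge c-\varepsilon_0$. Otherwise select the *free mode*, in which all actions are allowed.
3. For each $i\ge I$, compute a policy of the selected mode that minimizes $\mathbb E\sum_{t=t_i}^Tq(L_t)$ under $\hat D_i$. Follow it in slots $t_i+1,\dots,t_{i+1}$.

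The algorithm stops after slot $T$, whichever step it is in.

## V. Regret Analysis

### A. Regret Upper Bound

*Theorem 1:* Let $T\ge2$, $D\in\mathcal P$ and $\theta=\min\{1,\theta(D)\}$. For every $s>0$ and every reward sequence, QLBF-CE satisfies

$$\mathrm{Reg}_T\le Cs\min\{T^2,\ \theta^{-4}\log T\}+\frac{G^2}{2s},$$

where the minimum means $T^2$ if $\theta\le0$.

The exponent has a simple interpretation. The imbalance among the queues is of order $\theta^{-1}$, so an estimation error $\chi$ moves the ideal operating point by about $\theta^{-2}\chi$. The loss per slot is the square of this shift, and $\chi^2$ is of order $1/t$.

If $S(\lambda)\le c+\underline\lambda/2$, then (2) gives $\theta(D)\ge\underline\lambda/2$. This yields the following uniform bound.

*Corollary 2:* For fixed $s$ and constant rewards, QLBF-CE has regret $O(\log T)$ uniformly over all $D\in\mathcal P$ with $S(\lambda)\le c+\underline\lambda/2$.

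### B. Regret Lower Bound

In this subsection $K=2$, $c=1$, $w=(1,1)$, $s=1$ and $\mu_t\equiv0$, and $\xi>0$ is arbitrary. For $0<\vartheta\le1/4$, let $D_\vartheta$ be the law in Table I with independent queues and $\pi=3/4-\vartheta$. Its margin is $\vartheta$, and its four atoms have mass at least $1/8$.

*Theorem 3:* Let $L_0=0$, $0<\theta\le1/8$ and $T\ge C$. For every algorithm there is $\vartheta\in[\theta,1/4]$ such that, under $D_\vartheta$,

$$\mathrm{Reg}_T\ge\kappa\min\{T^2,\ \theta^{-4}\log(2+\theta^2T)\}.$$

Theorems 1 and 3 match up to constants when $\theta\le T^{-1/2}$, and when $\theta\ge T^{-1/2+\delta}$ for a fixed $\delta>0$. In between, they differ by at most a factor $O(\log T)$.

For negative margins, the hard instances need not depend on $T$.

*Theorem 4:* Let $D$ have independent arrivals $2\mathcal B(0.9)$ and $2\mathcal B(0.1)$, and let $D'$ be its mirror image. Both have margin $-0.3$. There is a fixed $L_0$ such that, for all large $T$, every algorithm has regret at least $\kappa T^2$ under $D$ or under $D'$.

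Finally, the two notions of regret are incompatible.

*Theorem 5:* Under $D_{0.11}$ with $L_0=0$, every algorithm satisfies $\mathrm{Reg}_T+\mathrm{Reg}^{\rm step}_T\ge\kappa T-C$.

## VI. Proofs of Lemmas and Theorems

Sections VI-B to VI-G bound the regret of one CE epoch. Sections VI-H to VI-J complete the upper bound, and the remaining subsections prove the lower bounds. Symbols introduced inside a proof are local to it.

### A. Proof of Lemma 1

Give adapted trajectories the Hilbert norm $\|L\|^2=\mathbb E\sum_{t=1}^Tq(L_t)$. The feasible trajectories form a convex set. If $L^0$ has the least norm, then every feasible $L$ satisfies $\|L\|^2-\|L^0\|^2\ge\|L-L^0\|^2$.

Substitute $A_t=L_{t-1}-L_t+\Lambda_t$ and sum by parts. Up to a term independent of the policy, the utility is $-s\|L\|^2-\phi(L)$, where

$$\phi(L)=\mathbb E\Big[\mu_T^\top L_T+\sum_{t<T}(\mu_t-\mu_{t+1})^\top L_t\Big]$$

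is a linear functional of norm at most $G$. Hence the utility of any competitor $L'$ exceeds the learner's by at most

$$s\,\mathrm{Reg}^0_T+G\sqrt{\mathrm{Reg}^0_T}+G\|L'-L^0\|-s\|L'-L^0\|^2\le2s\,\mathrm{Reg}^0_T+\frac{G^2}{2s}.\qquad\blacksquare$$

### B. Notation and the Balancing Rule

Fix a mode and a number $\theta\in(0,1]$. Table II lets us treat both modes together. Admissible laws must also give mass at least $p/2$ to every point of $\Xi$. In the non-idling mode, no constant in Sections VI-B to VI-G depends on $\varepsilon_0$.

TABLE II
Notation for the Two Modes

| | Non-idling mode | Free mode |
|---|---|---|
| Imbalance $Z(x)$ | $x-S(x)v$ | $x$ |
| Relation $x\sim x'$ | $S(x)=S(x')$ | always holds |
| Seminorm $\lvert g\rvert$ | Euclidean distance to $\mathbb R\mathbf 1$ | Euclidean norm $\lVert g\rVert$ |
| Admissible law | $\theta(D)\ge\theta/2$ | $S(\lambda)\le c-\varepsilon_0/4$ |

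Let $\Gamma(x)$ be the set of post-service states allowed in the mode. A trajectory satisfies $y_j\in\Gamma(x_j)$ and $x_{j+1}=y_j+\Lambda_{j+1}$. Trajectories that we compare use the same arrivals, so they preserve the relation $\sim$. If $x\sim x'$, then $\langle g,x-x'\rangle\le|g|\,\|x-x'\|$.

Put $f(x)=q(Z(x))$ and $z(x)=\theta\sqrt{f(x)}$, and note that $\nabla f=2QZ$. We abbreviate $Z_j=Z(x_j)$ and $z_j=z(x_j)$, and write $\mathbb E_j$ for conditioning on the first $j$ arrivals. By (1), the cumulative costs $q$ and $f$ differ, within a mode, by a term independent of the policy. Define

$$W_n(x)=\min\mathbb E\sum_{j<n}f(x_j),\qquad \underline W_n(x)=\inf_{x'\sim x}W_n(x'),\qquad\Psi_n=\theta^4(W_n-\underline W_n).$$

The *excess* of a policy up to a stopping time $\tau\le n$ is

$$R=\mathbb E\Big[\sum_{j<\tau}f(x_j)+W_{n-\tau}(x_\tau)\Big]-W_n(x_0)\ge0 .$$

*Lemma 4:* Under an admissible law, the balancing rule satisfies

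$$\mathbb E_j[C_0z_{j+1}^3]+\theta^2z_j^2\le C_0z_j^3+\theta^2(C_1-z_j^2).\tag{3}$$

When started at $L_0$, it also satisfies $\sup_j\mathbb Ee^{\kappa z_j}\le C$.

*Proof:* Let $k$ maximize $(Qx)_k$. Then $Q_{kk}x_k\ge(Qx)_k\ge v^\top Qx=q(v)S(x)$. So $x_k\ge2c$ once $S(x)$ exceeds a constant. Comparing the balancing action with $ce_k$, where $e_k$ is the $k$th unit vector, gives

$$\mathbb Ef(y+\Lambda)\le f(x)+2\langle QZ(x),Z(\lambda-ce_k)\rangle+C.\tag{4}$$

For bounded $S(x)$, (4) is trivial.

In the non-idling mode, $Z(\lambda-ce_k)=\bar a-ce_k$ and $S(\bar a)=c$. The inner product is therefore

$$-\sum_i\bar a_i\big[(QZ)_k-(QZ)_i\big]\le-\kappa\theta\|Z\|,\tag{5}$$

where we used $v^\top QZ=0$. In the free mode it is at most $(S(\lambda)-c)(Qx)_k\le-\kappa\|x\|$. In both modes,

$$\mathbb E_jz_{j+1}^2\le z_j^2+\theta^2(C-\kappa z_j),\qquad|z_{j+1}-z_j|\le C\theta .$$

The identity $z'^3-z^3=\frac32z(z'^2-z^2)+\frac32z(z'-z)^2+(z'-z)^3$ bounds the drift of $z^3$ by $\theta^2(C+Cz-\kappa z^2)$. This implies (3).

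By concavity, $\zeta=\sqrt{1+z^2}$ has drift at most $\theta^2(C/\zeta-\kappa)$. Its increments are at most $C\theta$ in absolute value. For a small constant $\eta$, Taylor expansion gives $\mathbb E_je^{\eta\zeta_{j+1}}\le(1-\kappa\theta^2)e^{\eta\zeta_j}+C\theta^2$. This proves the last claim. $\blacksquare$

### C. Multipliers of the Optimal Policy

Fix an admissible law, a horizon $n\ge1$ and an optimal trajectory. In the non-idling mode, call step $j$ *forced* if $S(x_j)\le c$. In the free mode, add an index $k=0$, which is *served* whenever capacity is left unused. For each index $k$, let $\tau_k$ be the first $j$ at which $k$ receives positive service, the step is forced, or $j=n-1$.

*Lemma 5:* There are adapted vectors $P_j$, with $P_n=0$ and $g_j\triangleq\mathbb E_jP_{j+1}$, such that the following hold for $j<n$, $x'\sim x_j$ and $y'\in\Gamma(x')$.

- (a) $\langle P_j-\nabla f(x_j),x'-x_j\rangle\le\langle g_j,y'-y_j\rangle$.
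- (b) $W_{n-j}(x')\ge W_{n-j}(x_j)+\langle P_j,x'-x_j\rangle+q(x'-x_j)$.
- (c) $|P_j|\le|g_j|+C\|Z_j\|$.
- (d) $|P_0|\le C\max_k\mathbb E\sum_{j\le\tau_k}\|Z_j\|$, and likewise from every later history.

*Proof:* The problem is a convex quadratic program on the finite tree of arrival histories. At a forced step, write the constraint as $y_j=0$. At other steps, take multipliers $\alpha_j\ge0$ for $y_j\le x_j$, $\beta_j\ge0$ for $y_j\ge0$, and $\nu_j$ for the capacity constraint. In the free mode $\nu_j\ge0$. Scale all multipliers by the probability of the history. The stationarity conditions are

$$P_j\triangleq\nabla f(x_j)+\nu_j\mathbf 1-\alpha_j,\qquad g_j=\nu_j\mathbf 1-\alpha_j+\beta_j .$$

At a forced step, $\nu_j=0$, $\alpha_j=0$, and $\beta_j$ is unrestricted.

We may assume that $\alpha_{j,k}\beta_{j,k}=0$. Indeed, if both are positive, then $x_{j,k}=0$. Lower both by their minimum, which raises $P_{j,k}$. For $j\ge1$ we have $y_{j-1,k}=0$, so the resulting rise of $g_{j-1,k}$ can be absorbed by raising $\beta_{j-1,k}$. Do this from the leaves to the root. At unforced steps we then have, coordinatewise,

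$$\alpha_j=(\nu_j\mathbf 1-g_j)_+,\qquad P_j=\nabla f(x_j)+\min\{g_j,\nu_j\mathbf 1\}.$$

Truncation at $\nu_j$ does not increase differences of coordinates. If $\nu_j\ge0$, it does not increase their absolute values either. This proves (c).

At a forced step, both sides of (a) vanish. Otherwise put $a'=x'-y'$. By complementary slackness, the right side of (a) minus the left side equals

$$\nu_j(c-S(a'))+\langle\alpha_j,a'\rangle+\langle\beta_j,y'\rangle\ge0 .$$

For (b), sum (a) along an optimal trajectory from $x'$. Then use $f(x')-f(x)=\langle\nabla f(x),x'-x\rangle+q(x'-x)$, which holds for $x'\sim x$.

For (d), give the extra index in the free mode the values $P_{j,0}=g_{j,0}=0$ and $\alpha_{j,0}=\nu_j$. A served index has $\alpha_{j,k}=0$. At an unforced step some index is served, so $\nu_j\le\max_ig_{j,i}$. Hence

$$\alpha_{j,k}\le\max_ig_{j,i}-g_{j,k}.$$

The right side is zero for $j=n-1$. For smaller $j$ it is at most $\mathbb E_j[C\|Z_{j+1}\|+\alpha_{j+1,k}]$. Iterate until $\tau_k$, where $\alpha_{\tau_k,k}=0$. Finally, $|P_0|\le C(\|Z_0\|+\max_k\alpha_{0,k})$. $\blacksquare$

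### D. Bounds on Relative Values

*Lemma 6:* Under an admissible law, the following hold.

- (a) $\Psi_n(x)\le H(x)\triangleq C_2(1+z(x))^3$, where $C_2\ge1$.
- (b) For every policy of the mode with excess $R$ up to a stopping time $\tau\le n$,

$$0\le\mathbb E\Big[\theta^2\sum_{j<\tau}z_j^2+\Psi_{n-\tau}(x_\tau)\Big]-\Psi_n(x_0)-\theta^4R\le C_3(1+\theta^2\mathbb E\tau).\tag{6}$$

- (c) $|P_j|\le C\theta^{-3}(1+\Psi_{n-j}(x_j))^{2/3}$.

*Proof:* Call $x$ *central* if $z(x)^2\le C_1$. Let $B$ be the supremum of $\theta^4(W_m(x)-W_m(x'))$ over $m\le n$ and central $x\sim x'$. It is finite because $Z$ has bounded increments. We prove the claims in terms of $B$ and then bound $B$.

*Step 1.* Given $x\sim x'$, run the balancing rule from $x$ and an optimal policy from $x'$. Stop at the first time $\sigma$ when both states are central or the horizon ends. Before $\sigma$ we have $C_1-z_j^2-z_j'^2\le0$. So (3) gives

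$$\theta^4(W_m(x)-W_m(x'))\le\mathbb E\,\theta^2\sum_{j<\sigma}(z_j^2-z_j'^2)+B\le C_0z(x)^3+B .$$

Thus $\Psi_m\le C_0z^3+B$.

*Step 2.* The middle expression in (6) equals $\theta^4(\underline W_n(x_0)-\mathbb E\underline W_{n-\tau}(x_\tau))$. It is nonnegative because costs are nonnegative and $\sim$ is preserved. For an upper bound, choose $x'\sim x_0$ with $Z(x')=0$. Run the balancing rule from $x'$ until $\tau$, and then continue optimally. Step 1 and (3) bound the expression by $B+C_1\theta^2\mathbb E\tau$.

*Step 3.* Consider an optimal trajectory and an index $k$. Put $\tau=\tau_k+1$, $a=\theta^2\mathbb E\tau$ and $b=\theta^2\mathbb E\sum_{j<\tau}z_j^2$.

Up to time $\tau_k$, a linear functional of $Z_j$ follows a random walk with bounded increments and drift at least $\kappa\theta$. In the non-idling mode this functional is $Z_{j,k}$, whose drift is $\bar a_k$. In the free mode it is $x_{j,k}$ for $k\ge1$ and $-S(x_j)$ for $k=0$.

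Apply Hoeffding's inequality from the walk's first visit to $[-r/\theta,r/\theta]$. The expected number of visits is at most $C(1+r)\theta^{-2}$. Outside this interval $z_j\ge\kappa r$. Hence $a\le C(1+r+b/r^2)$, and $r=(1+b)^{1/3}$ gives $a\le C(1+b)^{1/3}$.

Step 2 gives $b\le\Psi_n(x_0)+B+C_1a$, so $b\le C(1+\Psi_n(x_0)+B)$. By Lemma 5(d) and Cauchy–Schwarz,

$$|P_0|\le C\theta^{-3}\max_k\sqrt{ab}\le C\theta^{-3}(1+\Psi_n(x_0)+B)^{2/3}.$$

The same argument applies to shorter horizons and later histories.

*Step 4.* For central $x\sim x'$ we have $\|x-x'\|\le C/\theta$ and $\Psi_m(x)\le C+B$. Lemma 5(b) and Step 3 give $B\le C(1+B)^{2/3}$. Hence $B\le C$, and all three claims follow. $\blacksquare$

### E. A Lipschitz Lyapunov Function

The multipliers compare only states with $x\sim x'$, but arrivals change the workload. We therefore approximate $\Psi_n$ by a function that is regular in every direction. Let $U_0=1$ and

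$$U_n(x)=\min\Big\{H(x),\ \theta^2(1+z(x)^2)+\min_{y\in\Gamma(x)}\mathbb EU_{n-1}(y+\Lambda)\Big\},\qquad\psi_n=U_n^{1/3}.$$

This is the value of a control problem with an option to stop. We have $1\le U_{n-1}\le U_n\le H$.

For $y\in\Gamma(x)$, define

$$\mathrm{gap}=\theta^2(1+z(x)^2)+\mathbb EU_{n-1}(y+\Lambda)-U_n(x)\ge0 .$$

Concavity of the cube root and $\psi_n^2\le C(1+z^2)$ give a constant $\kappa_1>0$ with

$$\mathbb E\psi_{n-1}(y+\Lambda)\le\psi_n(x)-\kappa_1\theta^2+\mathrm{gap}/\psi_n(x)^2 .\tag{7}$$

*Lemma 7:* Under an admissible law, the following hold.

- (a) $|\psi_n(x)-\psi_n(x')|\le C\theta(1+\|x-x'\|)$ for all $x,x'$.
- (b) $\Psi_n\le U_n\le\Psi_n+C(1+\Psi_n)^{3/5}$.
- (c) If two admissible laws are within $\ell_1$ distance $\kappa\theta$, their functions $U_n$ are within a factor of two.

*Proof:* (a) We first show that for each $y\in\Gamma(x)$ there is $y'\in\Gamma(x')$ with $\|y-y'\|_1\le\|x-x'\|_1$. In the free mode, take $y'=(y+x'-x)_+$. In the non-idling mode, it suffices to change one coordinate by $\delta>0$.

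- If $x'=x+\delta e_k$, add the required amount, which is at most $\delta$, to $y_k$.
- If $x'=x-\delta e_k$ and $S(x')\ge c$, remove a total of $\delta$ from $y$, starting with coordinate $k$.
- If $x'=x-\delta e_k$ and $S(x')<c$, take $y'=0$.

Now let $\|x-x'\|_1\le1$. Follow the control and the stopping time $\sigma\le n$ that attain $U_n(x)$. The gaps vanish before $\sigma$, so (7) gives $\theta^2\mathbb E\sigma\le C\psi_n(x)$. From $x'$, track this trajectory within $\ell_1$ distance one and stop at the same time. Then

$$U_n(x')-U_n(x)\le C\theta\,\mathbb E\Big[\theta^2\sum_{j<\sigma}(1+z_j)+(1+z_\sigma)^2\mathbb 1\{\sigma<n\}\Big]\le C\theta\,\psi_n(x)^2 .$$

Here Cauchy–Schwarz bounds the first term by $C\sqrt{\psi_nU_n}$, and Jensen's inequality bounds the second by $U_n^{2/3}$. Thus $\psi_n(x')\le\psi_n(x)+C\theta$. Symmetry and subdivision of the segment from $x$ to $x'$ give (a).

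(b) We have $\underline W_n(x)\ge\mathbb E\underline W_{n-1}(y+\Lambda)$ for every $y\in\Gamma(x)$. So $\Psi_n(x)\le\theta^2z(x)^2+\mathbb E\Psi_{n-1}(y+\Lambda)$. Together with $\Psi_n\le H$, this gives $\Psi_n\le U_n$ by induction.

For the other bound, write $\Psi=\Psi_n(x)$ and $r=\sqrt{2C_3}(1+\Psi)^{1/5}$. Follow the policy attaining $W_n(x)$ until the first time $\sigma$ with $z_\sigma\le r$ or $\sigma=n$. By (6), $\theta^2\mathbb E\sigma\le2(\Psi+C_3)/r^2$. Using (6) again,

$$U_n(x)\le\Psi+C(1+\theta^2\mathbb E\sigma)+C_2(1+r)^3\le\Psi+C(1+\Psi)^{3/5}.$$

(c) Let $U'$ belong to the second law, and suppose $U'_{n-1}\le2U_{n-1}$. If $U_n(x)=H(x)$, then $U'_n(x)\le U_n(x)$. Otherwise use the $y$ that attains $U_n(x)$. By (a), $U_{n-1}(y+\omega)$ varies over $\omega\in\Xi$ by at most $C\theta(1+z(x)^2)$. For small $\kappa$, changing the law therefore changes its mean by at most $\frac12\theta^2(1+z(x)^2)$. This gives $U_n'(x)\le2U_n(x)$. $\blacksquare$

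### F. Stability of the Optimal Policy Under a Wrong Law

Hats denote quantities computed under a law $\hat D$. Put $\chi=\max_\omega|\hat D(\omega)/D(\omega)-1|$.

*Lemma 8:* There are constants $\kappa_0,\eta>0$ with the following property. Let $D$ and $\hat D$ be admissible, with $\chi\le\kappa_0\theta$. Run the $\hat D$-optimal policy for horizon $n$ under arrivals from $D$. Then, for $j\le n$,

$$\mathbb E\exp\big(\eta\hat\psi_{n-j}(x_j)\big)\le C+C\exp\big(\eta\hat\psi_n(x_0)-\kappa\theta^2j\big).\tag{8}$$

In particular, $\mathbb E\hat\psi_{n-j}(x_j)^4\le C\hat\psi_n(x_0)^4$.

*Proof:* Write $\phi_j=\hat\psi_{n-j}(x_j)$ and $\ell=\lceil\theta^{-2}\rceil$, and let $m\le\min\{\ell,n\}$. We first work under $\hat D$. Telescoping, (6), Lemma 7(b) and Jensen's inequality give

$$\hat{\mathbb E}\sum_{j<m}\mathrm{gap}_j\le C+C\big(1+\hat{\mathbb E}\hat\Psi_{n-m}(x_m)\big)^{3/5}\le C\phi_0^{9/5}.\tag{9}$$

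For $r\ge1$, let $Y=\sum_{j<m}\mathrm{gap}_j\,\phi_j^{-2}\,\mathbb 1\{\phi_j\ge r\}$. Split the terms according to the ranges $\phi_j\in[2^ir,2^{i+1}r)$, and apply (9) from the first entry into each range. From any history, the conditional expectation of the remaining terms of $Y$, including the current one, is at most

$$\delta\triangleq C\sum_{i\ge0}(2^ir)^{9/5-2}\le Cr^{-1/5}.$$

Expand $Y^k$ over ordered indices and condition successively, as in Khasminskii's lemma. This gives $\hat{\mathbb E}Y^k\le k!\,\delta^k$.

Let $M_j=\sum_{i<j}(\phi_{i+1}-\hat{\mathbb E}_i\phi_{i+1})$. By Lemma 7(a), its increments are at most $C\theta$ in absolute value. Also $\phi_{j+1}\le\phi_j+C\theta$, since $\hat\psi_n$ is nondecreasing in $n$. Sum (7) from time zero, or from just after the last $j<m$ with $\phi_j<r$. We obtain

$$\phi_m\le\max\Big\{\phi_0-\kappa_1\theta^2m+Y+M_m,\ \ r+C+Y+2\max_{j\le m}|M_j|\Big\}.\tag{10}$$

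The likelihood ratio $\rho$ of $D$ to $\hat D$ over $m$ steps satisfies $\hat{\mathbb E}\rho^2\le(1+2\chi^2)^m\le e^{4\kappa_0^2}$. For small $\eta$ and $\delta$, Hölder's and Azuma's inequalities give

$$\mathbb Ee^{\eta(Y+M_m)}\le(\hat{\mathbb E}\rho^2)^{1/2}(\hat{\mathbb E}e^{4\eta Y})^{1/4}(\hat{\mathbb E}e^{4\eta M_m})^{1/4}\le e^{C(\kappa_0^2+\eta\delta+\eta^2)}.$$

Choose $\eta$, then $r$, then $\kappa_0$, so that the last exponent is at most $\eta\kappa_1/2$. The same calculation with Doob's inequality bounds the exponential moment of the second term in (10) by $C$. Hence

$$\mathbb Ee^{\eta\phi_m}\le e^{\eta\phi_0-\eta\kappa_1\theta^2m+\eta\kappa_1/2}+C .$$

A full block of $\ell$ steps contracts by the factor $e^{-\eta\kappa_1/2}$. Iterating over full blocks and one final partial block proves (8). $\blacksquare$

### G. Regret of One Epoch

*Lemma 9:* In the setting of Lemma 8, with $\kappa_0$ small enough, the excess under $D$ of the $\hat D$-optimal policy over $N\le n-1$ steps satisfies

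$$R\le C\theta^{-4}(1+N\chi^2)\,\psi_n(x_0)^4 .$$

*Proof:* Let $x_j$ follow the $\hat D$-optimal policy, with multipliers $P_j$ and $g_j=\hat{\mathbb E}_jP_{j+1}$. Let $x_j^*$ follow the $D$-optimal policy from the same state. Put

$$d_j=x_j^*-x_j,\qquad\sigma_j^2=\mathbb E_j|P_{j+1}-\mathbb E_jP_{j+1}|^2,\qquad\psi=\psi_n(x_0).$$

Then $|g_j-\mathbb E_jP_{j+1}|\le\chi\sigma_j$, and $d_{j+1}=y_j^*-y_j$ is known at time $j$. Lemma 5(a) gives

$$f(x_j)-f(x_j^*)\le\mathbb E_j\langle P_{j+1},d_{j+1}\rangle-\langle P_j,d_j\rangle+\chi\sigma_j\|d_{j+1}\|-q(d_j).$$

Sum over $j<N$, use $d_0=0$, and bound $\langle P_N,d_N\rangle$ by Lemma 5(b). Since $\chi\sigma_j\|d_{j+1}\|-q(d_{j+1})\le C\chi^2\sigma_j^2$, we get

$$R\le\mathbb E\big[\hat W_{n-N}(x_N^*)-\hat W_{n-N}(x_N)+W_{n-N}(x_N)-W_{n-N}(x_N^*)\big]+C\chi^2\sum_{j<N}\mathbb E\sigma_j^2 .$$

The first expectation is at most $\theta^{-4}\mathbb E[\hat U_{n-N}(x_N^*)+U_{n-N}(x_N)]$. Exchange $U$ and $\hat U$ by Lemma 7(c), and apply Lemma 8 to each trajectory. This gives

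$$R\le C\theta^{-4}\psi^4+C\chi^2\sum_{j<N}\mathbb E\sigma_j^2 .\tag{11}$$

It remains to sum the variances. Lemma 5(c) gives $|\mathbb E_jP_{j+1}|\ge|P_j|-\chi\sigma_j-C\|Z_j\|$. For $a,b\ge0$ we have $(a-b)_+^2\ge(1-\theta^2)a^2-\theta^{-2}b^2$. Since $\sigma_j^2=\mathbb E_j|P_{j+1}|^2-|\mathbb E_jP_{j+1}|^2$, it follows that

$$(1-2\kappa_0^2)\,\sigma_j^2\le\mathbb E_j|P_{j+1}|^2-|P_j|^2+\theta^2|P_j|^2+C\theta^{-2}f(x_j).$$

Lemmas 6(c), 7 and 8 give $\mathbb E|P_j|^2\le C\theta^{-6}\psi^4$. By (6), $\sum_{j<N}\mathbb Ef(x_j)\le R+C\theta^{-4}\psi^3+C\theta^{-2}N$. Telescoping yields

$$\sum_{j<N}\mathbb E\sigma_j^2\le C(\theta^{-6}+N\theta^{-4})\psi^4+C\theta^{-2}R .$$

Substitute this into (11) and use $\chi\le\kappa_0\theta$. For small $\kappa_0$, the term $C\kappa_0^2R$ is absorbed by the left side. $\blacksquare$

### H. Proof of Lemma 2

Add a terminal cost $M\cdot S(x)$, for a large constant $M$. We show that the modified problem has a non-idling optimal policy. This suffices: the added cost is a linear functional of norm at most $CM$, so the projection inequality of Section VI-A shows that this policy loses at most $CM^2$ in the original problem.

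Let $F_n(y)$ be the optimal modified cost of the next $n$ states, starting from the post-service state $y$. It is convex. Suppose $F_n(y)\ge F_n(0)$ for all small $y\ge0$. Then $F_n$ is nondecreasing along rays, so any post-service state can be scaled down to a non-idling one at no loss. We prove this inequality by induction on $n$, and may therefore assume that the later decisions are non-idling.

Let $X_j=\sum_{i\le j}(S(\Lambda_i)-c)$, let $\tau=\min\{j:X_j<0\}$, and put $\delta=S(y)$. Let $x_1,\dots,x_n$ be the optimal trajectory from $y$. Track it from $0$ within $\ell_1$ distance $\delta$, as in Lemma 7(a).

For $j\le\tau$, the two workloads are $X_j+c+\delta$ and $X_j+c$. If $\delta$ is small, both systems empty at $\tau$ when $\tau<n$, and they agree afterwards. By (1), $(F_n(y)-F_n(0))/\delta$ is at least

$$2q(v)\,\mathbb E\sum_{j=1}^{\tau\wedge n}(X_j+c)-C\,\mathbb E\sum_{j=1}^{\tau\wedge n}(1+\|Z_j\|)+M\,\mathbb P(\tau\ge n).\tag{12}$$

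We show that (12) is nonnegative.

*Case 1: $S(\lambda)\ge c+\underline\lambda/2$.* The walk $X$ has bounded increments and drift bounded below, so $\mathbb P(\tau=\infty)\ge\kappa$. By Wald's identity, $\mathbb E[X_j;\tau>j]\ge\mathbb EX_{\tau\wedge j}\ge\kappa j$. Since $\theta(D)\ge0$, the left side of (5) is nonpositive, and (4) gives $W_n(x_1)\le Cn^2$. By Cauchy–Schwarz, (12) is at least $\kappa n^2-Cn^{3/2}+\kappa M$. This is nonnegative for large $M$.

*Case 2: $c-2\varepsilon_0\le S(\lambda)<c+\underline\lambda/2$.* Here $\theta(D)\ge\underline\lambda/2$. Put $\bar\tau=\mathbb E(\tau\wedge n)$. By (6) in the non-idling mode, the term subtracted in (12) is at most $C_4\bar\tau$.

From any bounded workload, a bounded run of zero arrivals causes $\tau$ to occur. So the expected number of $j\le\tau$ with $X_j+c\le C_4/q(v)$ is at most a constant $C_5$. Hence (12) is at least

$$C_4(\bar\tau-2C_5)+M\,\mathbb P(\tau\ge n).$$

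Neither $C_4$ nor $C_5$ depends on $\varepsilon_0$ or $M$.

Set $\varepsilon_0=pc/(4n_0)$ for an integer $n_0$ to be chosen. For $1\le m\le n_0$, Wald's identity gives $\mathbb EX_{\tau\wedge m}\ge-pc/2$. The event $\Lambda_1=0$ gives $\mathbb E[X_\tau;\tau\le m]\le-pc$. Hence $\mathbb E[X_m;\tau>m]\ge pc/2$. Since $X_m\le Cm$, we get $\mathbb P(\tau>m)\ge\kappa/m$, with $\kappa$ independent of $n_0$.

The harmonic series diverges, so we can choose $n_0$ such that $\bar\tau\ge2C_5$ for all $n\ge n_0$. For $n<n_0$ we have $\mathbb P(\tau\ge n)\ge\kappa/n_0$, so a large $M$ suffices. $\blacksquare$

### I. Proof of Lemma 3

Let $a^\circ$ minimize $q(\lambda-a)$ over $a\ge0$ with $S(a)\le c$. Put $r=\lambda-a^\circ$ and $u_t=L_t-tr$. Give each action a coordinate $0$ equal to its unused capacity. Define $\gamma_0=\max_k(Qr)_k$ and $\gamma_k=\gamma_0-(Qr)_k$ for $k\ge1$.

The optimality conditions give $\gamma_k\ge0$ and $\gamma_ka_k^\circ=0$ for $0\le k\le K$. Hence $\langle Qr,a^\circ-A_t\rangle=\sum_{k=0}^K\gamma_kA_{k,t}$, and every policy satisfies

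$$\mathbb Eq(L_t)=t^2q(r)+2t\langle Qr,L_0\rangle+2t\sum_{k=0}^K\gamma_k\,\mathbb E\sum_{i\le t}A_{k,i}+\mathbb Eq(u_t).$$

The last two terms are nonnegative. It suffices to bound them by $Ct$ for the balancing rule.

The comparison with $ce_k$ in Lemma 4 gives $\langle QL_t,a^\circ-A_{t+1}\rangle\le C$. The same bound then holds with $u_t$ in place of $L_t$, so

$$q(u_{t+1})\le q(u_t)+2\langle Qu_t,\Lambda_{t+1}-\lambda\rangle+C .$$

Thus $\mathbb Eq(u_t)\le C(1+t)$. Define $N_t=C(1+\|u_t\|+\|\sum_{i\le t}(\Lambda_i-\lambda)\|)$. Doob's inequality gives $\mathbb E\max_{i\le t}N_i^4\le C(1+t)^2$.

The rule serves queue $k$ only if $(QL_t)_k\ge\max_i(QL_t)_i-C$, since otherwise shifting service would lower $q$. It idles only if $S(L_t)<c$. In both cases, $A_{k,t+1}>0$ implies $\gamma_kt\le N_t$.

If $\gamma_k>0$, then $a_k^\circ=0$, and the dynamics give $\sum_{i\le t+1}A_{k,i}\le N_t$. The total allocation to $k$ is therefore at most $Y=\sup\{N_t:N_t\ge\gamma_kt\}$. For $y\ge1/\gamma_k$,

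$$\mathbb P(Y>y)\le\sum_{j\ge0}\mathbb P\Big(\max_{t\le2^{j+1}y/\gamma_k}N_t>2^jy\Big)\le C(\gamma_ky)^{-2}.$$

So $\gamma_k\mathbb EY\le C$, as required. $\blacksquare$

### J. Proof of Theorem 1

By Lemma 1, it suffices to bound $\mathrm{Reg}^0_T$. All total costs are at most $CT^3$. We consider only indices with $t_i<T$.

*Estimation.* Let $\chi_i=\max_\omega|\hat D_i(\omega)/D(\omega)-1|$. For a small constant $\eta_0$, let $\mathcal E_i$ be the event that $\chi_j\le\eta_02^{-j/2}$ for all $j\le i$. For large $C_*$, Hoeffding's inequality shows that all these events hold with probability at least $1-T^{-5}$. It also gives $\mathbb E(t_i\chi_i^2)^2\le C$.

On $\mathcal E_i$ we have $|\theta(\hat D_i)-\theta(D)|\le2^{-i/2}/2$. So the test in Step 1 can pass only if $2^{-i/2}\le2\theta$.

If $\theta\le0$ or $t_0\ge4\theta^2T$, the algorithm therefore balances throughout with probability at least $1-T^{-5}$. Lemma 3 then gives $\mathrm{Reg}^0_T\le CT^2$. In the remaining case, $\theta^{-4}\log T\le CT^2$. It is thus enough to prove $\mathrm{Reg}^0_T\le C\theta^{-4}\log T$ for every $\theta>0$.

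*The balancing phase.* Let $i^*$ be the first $i$ with $\frac32\,2^{-i/2}\le\theta$. Then $t_{i^*}\le5\theta^{-2}t_0$, and the test passes by index $i^*$ on $\mathcal E_{i^*}$. Put $\tau=\min\{t_I,t_{i^*},T\}$ and $n(t)=T+1-t$. We have

$$\mathrm{Reg}^0_T=\Big(\mathbb E\Big[\sum_{t=0}^{\tau-1}q(L_t)+J_{n(\tau)}(L_\tau)\Big]-J_{T+1}(L_0)\Big)+\mathbb E\Big[\sum_{t=\tau}^Tq(L_t)-J_{n(\tau)}(L_\tau)\Big].\tag{13}$$

Analyze the first term in the free mode if $S(\lambda)\le c-\varepsilon_0$, and in the non-idling mode otherwise. By Lemma 2, it is at most $C$ plus the excess of the balancing rule up to $\tau$. By the left inequality of (6), Lemma 6(a) and (3), this excess is at most

$$C\theta^{-4}(1+\theta^2\mathbb E\tau)\le C\theta^{-4}\log T .$$

*The CE phase.* On $\mathcal E_i\cap\{I\le i\}$, a small $\eta_0$ ensures the following.

- Both $D$ and $\hat D_i$ are admissible in the selected mode.
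- $\chi_i\le\kappa_0\theta$ and $\theta^2t_i\ge t_0/4$.
- If the selected mode is non-idling, then $S(\lambda)\ge c-2\varepsilon_0$.

By Lemma 2, the second term of (13) is at most $C+\sum_i\mathbb E[R_i;I\le i]$. Here $R_i\in[0,CT^3]$ is the conditional excess of epoch $i$ in the selected mode.

Let $\phi_i=\psi_{n(t_i)}(L_{t_i})$, computed under $D$ in that mode. For a small constant $\kappa_2$, define

$$\mathcal G_i=\mathcal E_i\cap\{I\le i\}\cap\{\phi_j\le\kappa_2\theta^2t_j\text{ for }I\le j<i\}.$$

We claim that $\mathbb E[e^{\kappa\phi_i};\mathcal G_i]\le C$. On $\{I=i\}$, this follows from $\phi_i\le C(1+z(L_{t_i}))$ and Lemma 4. On $\{I<i\}$, condition at time $t_{i-1}$ and use (8) with Lemma 7(c). That epoch has length $t_{i-1}$, so the exponent on the right of (8) is nonpositive.

By Markov's inequality, $\mathbb P(\mathcal G_i,\ \phi_i>\kappa_2\theta^2t_i)\le Ce^{-\kappa t_0}\le T^{-6}$ for large $C_*$. So the events $\{I\le i\}\setminus\mathcal G_i$ contribute at most $C$ in total. Lemma 9 and Cauchy–Schwarz give

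$$\mathbb E[R_i;\mathcal G_i]\le C\theta^{-4}\,\mathbb E\big[(1+t_i\chi_i^2)\phi_i^4;\mathcal G_i\big]\le C\theta^{-4}.$$

There are at most $1+\log_2T$ epochs, which completes the proof. $\blacksquare$

### K. Proof of Theorem 3

Write $\Delta(x)=x_1-x_2$. In this instance,

$$q(x)=\tfrac\xi2S(x)^2+\big(\tfrac14+\tfrac\xi2\big)\Delta(x)^2 .\tag{14}$$

Let $\delta_t=\Delta(L_{t-1}-A_t)$ and $X_t=\Delta(\Lambda_t)-1\in\{-2,-1,0,1\}$. The mean of $X_t$ is $-2\vartheta$. Every policy satisfies $\delta_1=0$ and $\delta_{t+1}\ge\delta_t+X_t$. With $u_t=\delta_t+1-2\vartheta$, we have $\mathbb E\Delta(L_t)^2=\mathbb Eu_t^2+\operatorname{Var}X_1$.

Define $B_1=0$ and $B_{t+1}=(B_t+X_t)_+$. Upward jumps have size one, so the stationary law is geometric and dominates the law of each $B_t$. Its ratio $\varrho<1$ solves $\mathbb E\varrho^{-X_1}=1$. The ratio and the mean are

$$\varrho=(1/4+\vartheta)^{-1/2}-1,\qquad m=\varrho/(1-\varrho).$$

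Put $h(\vartheta)=m+1-2\vartheta$. Then $0<h\le C/\vartheta$ and $h'\le-\kappa\vartheta^{-2}$. Define

$$u_t^*=B_t-m,\qquad d_t=u_t-u_t^*=h-(B_t-\delta_t).$$

We view $B_t-\delta_t$ as the learner's estimate of $h$, with error $d_t$.

*Step 1: a lower bound for every policy.* Let $F(b)=2\sum_{j\ge1}(\mathbb E[B_j\mid B_1=b]-\mathbb E[B_j\mid B_1=0])$. The coupled chains differ by at most $b$ and meet by the time the upper one hits zero. So $0\le F(b)\le Cb^2/\vartheta$ for integers $b\ge0$, and $\mathbb EF(B_t)^2\le C\vartheta^{-6}$.

Telescoping gives $F(b)-\mathbb EF((b+X_1)_+)=2(b-m)$. Hence

$$2\,\mathbb Eu_t^*d_t=\mathbb EF(B_t)d_t-\mathbb EF(B_{t+1})d_t .$$

If $B_{t+1}>0$, then $d_{t+1}\ge d_t$. So $F(B_{t+1})d_{t+1}\ge F(B_{t+1})d_t$ always holds.

Let $\ell=\lceil\vartheta^{-2}\rceil$ and $\omega_t=\min\{1,(T+1-t)/\ell\}^2$. The difference $\omega_t-\omega_{t+1}$ is at most $2\sqrt{\omega_t}/\ell$, and it is nonzero for at most $\ell$ values of $t\le T$. Summation by parts gives

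$$\sum_{t\le T}2\omega_t\mathbb Eu_t^*d_t\ge-\sum_{t\le T}(\omega_t-\omega_{t+1})\mathbb EF(B_{t+1})|d_t|\ge-\frac12\sum_{t\le T}\omega_t\mathbb Ed_t^2-C\vartheta^{-4}.$$

Since $u_t^2\ge\omega_t(u_t^*+d_t)^2$ and $\mathbb E(u_t^*)^2\le C\vartheta^{-2}$, we conclude that

$$\sum_{t\le T}\mathbb Eu_t^2\ge\sum_{t\le T}\mathbb E(u_t^*)^2+\frac12\sum_{t\le T-\ell}\mathbb Ed_t^2-C\vartheta^{-4}.\tag{15}$$

*Step 2: a policy that knows $\vartheta$.* Choose the non-idling action that puts $\delta_t$ closest to $-h$. Serving queue 2 first gives $\delta_{t+1}\ge\min\{\delta_t,0\}$. Serving queue 1 first gives $\delta_{t+1}\le\max\{\delta_t+X_t,0\}$. By induction, $B_t-h\le\delta_t\le B_t$, that is, $0\le d_t\le h$.

If $S(L_t)\ge h+3$, then queue 1 holds at least one unit, and $\delta_{t+1}+h=(\delta_t+h+X_t)_+$. The workload has drift at least $1/2$. By Hoeffding's inequality and the geometric tail of $B$, both of the following hold with probability at least $1-Ce^{-\kappa\vartheta^2t}$:

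- $S(L_j)\ge h+3$ for all $j\in[t/2,t]$;
- $h+B_{\lceil t/2\rceil}+\sum_{\lceil t/2\rceil\le j<t}X_j<0$.

On this event $\delta_j+h$ reaches zero and merges with $B_j$, so $d_t=0$. By Cauchy–Schwarz, this policy satisfies

$$\sum_{t\le T}\mathbb E\big[u_t^2-(u_t^*)^2\big]\le C\vartheta^{-2}\sum_te^{-\kappa\vartheta^2t}\le C\vartheta^{-4}.$$

Being non-idling, it also minimizes $S(L_t)$ on every path. With (14) and (15), every policy therefore satisfies

$$\mathrm{Reg}_T\ge\kappa\sum_{t\le T-\ell}\mathbb Ed_t^2-C\vartheta^{-4}.\tag{16}$$

*Step 3: estimation.* We use the van Trees inequality [19] in the following form. Suppose a smooth prior density vanishes at the endpoints of its interval and has Fisher information $I_0$. Suppose each of $n$ i.i.d. observations from a regular family has Fisher information at most $I_1$. Then every estimator $\hat h$ of a smooth function $h$ has Bayes risk $\mathbb E(\hat h-h)^2\ge(\mathbb Eh')^2/(nI_1+I_0)$.

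Give $\vartheta$ a squared cosine prior on $[\theta,2\theta]$. Then $I_0\le C\theta^{-2}$ and $I_1\le16/3$. The estimate $B_t-\delta_t$ depends only on $t-1$ arrivals and the learner's randomization. So the prior average of $\mathbb Ed_t^2$ is at least $\kappa\theta^{-4}/(t+\theta^{-2})$.

By (16), the average regret is at least $\kappa\theta^{-4}\log(2+\theta^2T)$ once $\theta^2T$ is at least a constant $C_6$. If $\theta^2T<C_6$, apply this result with $\sqrt{C_6/T}\in[\theta,1/8]$ in place of $\theta$. It gives $\kappa T^2$. $\blacksquare$

### L. Proof of Theorem 4

Let $L_0=(l,l)$. The first action has the same distribution under both laws. By symmetry, assume that it gives queue 1 at most $1/2$ in expectation, and work under $D$.

Put $Y_t=L_0+\sum_{i\le t}(\Lambda_i-e_1)$, which has drift $(0.8,0.2)$. By convexity,

$$q(L_t)\ge q(Y_t)+2\sum_{i\le t}\langle QY_t,e_1-A_i\rangle .$$

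With probability at least $1-Ce^{-\kappa t}$, we have $\Delta(Y_t)\ge t/2$ and $S(Y_t)\ge0$. On this event, (14) gives $\langle QY_t,e_1-A_i\rangle\ge\frac t8(1-A_{1,i})\ge0$ for every $i$. So the learner's cost is at least $\sum_t\mathbb Eq(Y_t)+T^2/16-O(1)$.

Now consider the policy that serves only queue 1, as much as possible. Its state differs from $Y_t$ by at most $N=(1-\inf_tY_{1,t})_+$. Its cost is at most $\sum_t\mathbb Eq(Y_t)+CT^2\,\mathbb EN+O(T)$, with $C$ independent of $l$. Since $Y_{1,t}$ has positive drift, $\mathbb EN\to0$ as $l\to\infty$. A large fixed $l$ proves the theorem. $\blacksquare$

### M. Proof of Theorem 5

We use the notation of Section VI-K. For $\vartheta=0.11$ we have $\varrho=2/3$ and $m=2$. The event $\{B_t=0,\ \Lambda_t=(2,1)\}$ has probability at least $0.32/3>0.1$. On it, $X_t=0$ and $B_{t+1}=0$.

Suppose that this event occurs and that $|d_t|,|d_{t+1}|\le1/4$. Then

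$$A_{1,t+1}-A_{2,t+1}=1-(d_{t+1}-d_t)\ge\tfrac12,\qquad u_{t+1}\le-\tfrac74 .$$

Queue 2 holds at least one unit, so we can move $1/4$ unit of service from queue 1 to queue 2. This keeps the workload unchanged, raises $u_{t+1}$ by $1/2$, and lowers $u_{t+1}^2$ by at least $3/2$. By (14), the one-step regret in slot $t+1$ is then at least $3/8$.

By Markov's inequality, the expected one-step regret in that slot is at least $\frac38\big(0.1-16\,\mathbb Ed_t^2-16\,\mathbb Ed_{t+1}^2\big)$. Summing over $t<T-\ell$ and applying (16) proves the theorem. $\blacksquare$

## VII. Conclusion

In this paper, we determined the cost of learning the optimal dynamic policy in the QLBF model with finitely supported arrivals and fixed weights. The regret is logarithmic uniformly across critical load. It grows as $\theta^{-4}\log T$ when fair sharing comes close to starving a queue, and it is quadratic in the worst case beyond that point. The rewards need not be learned, while learning the one-step greedy benchmark can force linear regret.

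Three questions remain open. Our proof uses finite support for the multipliers and for changes of measure, so arbitrary continuous arrival laws need a further argument. A logarithmic gap remains when $\theta$ is slightly larger than $T^{-1/2}$. Finally, it would be useful to attain the same regret with computation polynomial in the number of queues.
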